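# Solution Sets for Inverse Index-One Linear-Quadratic Descriptor Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Reddy gave a formula for the quadratic costs that make an observed stabilizing linear feedback a Nash equilibrium of an infinite-horizon, index-one descriptor game. We derive their formula from one integral identity and two explicit deviations, without Riccati theory or dynamic programming. The formula holds for every such feedback when equilibrium refers to the reduced game and the effective own-control weights are positive definite. We also remove the definiteness assumption. For full-state feedback equilibria, the formula is false in general. The same argument gives the correct set in that case, and shows that the two sets coincide exactly when no player's input acts instantaneously on another's.

**Index Terms.** Inverse differential games; descriptor systems; feedback Nash equilibrium; completion of squares.

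## I. Introduction

The theory of differential games predicts the behavior of interacting agents from their objectives [1], [2]. Inverse games ask which objectives explain a given behavior, a question that goes back, for one agent, to Kalman [3].

For infinite-horizon linear-quadratic games, Inga et al. [4] described the admissible costs by vectorizing the coupled Riccati equations. Huang et al. [5] gave frequency-domain conditions, and Günther et al. [6] treated multiplicative noise. Kumar and Reddy [7] extended the description of [4] to linear-quadratic descriptor differential games (LQDDGs). Their main result, [7, Theorem III.3], expresses the solution set as a product over players of a subspace intersected with a definiteness constraint.

The proof in [7] imports a Riccati characterization of feedback Nash equilibria (FBNE) from [8], [9], and that characterization carries the difficulty. In the inverse problem, however, the feedback is given. Its cost solves a linear equation, and it only remains to decide whether some deviation lowers that cost.

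We make three contributions, all for index-one dynamics and stabilizing static linear feedback.

1. We give a short, self-contained proof of the formula of [7] for equilibria of the reduced game, which are the equilibria described by the Riccati conditions used there. It covers every observed feedback and also singular control weights (Theorem III.2).
2. With the same lemma, we find the solution set for full-state equilibria, as literally defined in [7] (Theorem III.3).
3. We show exactly when the two sets agree (Corollary III.4).

The distinction cannot be avoided. Read literally, [7, Theorem III.3] is false, even within its definiteness assumption, as a two-state example shows.

The ingredients are classical. The integral identity is the cost comparison behind Kleinman's iteration [10], and our first deviation is a small policy-improvement step, as in [11]. The one-player equivalence between optimal feedback and a stabilizing Riccati solution is in [12], and semidefinite control weights appear in [13]. That equilibria can depend on how a control is represented as a feedback is known from Başar [14]. The vectorization is that of [4], [7]. None of these results is assumed below.

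Section II sets up the game and the inverse problem. Section III contains the proofs and the comparison with [7]. Section IV gives the counterexample, and Section V closes the letter.

*Notation.* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\succ0$ ($\succeq0$) means positive definite (semidefinite). A matrix is stable if its eigenvalues have negative real parts. Column-wise vectorization satisfies $\operatorname{vec}(MVN)=(N^\top\otimes M)\operatorname{vec}V$. The players form the set $\mathsf N=\{1,\dots,N\}$. Player $i$ has $m_i$ inputs, $m=\sum_i m_i$, and $U_i\in\mathbb R^{m\times m_i}$ is the $i$th block column of $I_m$. "Block diagonal" refers to this partition.

## II. Preliminaries and Problem Formulation

### A. LQDDG and Feedback Nash Equilibrium

The dynamics and the costs are

$$
E\dot x=Ax+Bu,\qquad J_i=\int_0^\infty\big(x^\top Q_ix+u^\top R_iu\big)\,dt. \tag{1}
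$$

Here $x\in\mathbb R^n$, $u$ stacks the inputs $u_i$, $B=[B_1\ \cdots\ B_N]$, and $1\le r:=\operatorname{rank}E<n$. The weights are $Q_i\in\mathbb S^n$ and $R_i=\operatorname{blkdiag}\{R_{ij}\}_{j\in\mathsf N}$ with $R_{ij}\in\mathbb S^{m_j}$. We write $\theta_i=(Q_i,R_{i1},\dots,R_{iN})$.

**Assumption II.1.** The pair $(E,A)$ is regular and of index one.

The Kronecker canonical form [15] then provides invertible real matrices $X=[X_1\ X_2]$ and $Y$ with

$$
Y^\top EX=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\quad
Y^\top AX=\begin{bmatrix}J&0\\0&I_{n-r}\end{bmatrix},\quad
Y^\top B=:\begin{bmatrix}\bar B_1\\ \bar B_2\end{bmatrix}.
$$

Put $\bar B_{ki}=\bar B_kU_i$ for $k=1,2$, $C=X_2\bar B_2$, and $Z=[I_r\ 0]X^{-1}$. Then $ZX_1=I_r$ and $ZC=0$. With $z=Zx$, the dynamics become

$$
\dot z=Jz+\bar B_1u,\qquad x=X_1z-Cu. \tag{2}
$$

A gain $H\in\mathbb R^{m\times r}$ is *stabilizing* if $J+\bar B_1H$ is stable. For such a gain, $\bar J_i(H;z_0)$ is the cost (1) along (2) with $u=Hz$ and $z(0)=z_0$.

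The players use feedbacks $u_i=F_ix$, stacked as $u=Fx$. The admissible class $\mathsf F_s$ consists of those $F$ for which $(E,A+BF)$ is regular, has index one, and has all finite eigenvalues in the open left half-plane. The following reduction is known [7]–[9], and we include its proof.

**Lemma II.2.** *$F\in\mathsf F_s$ if and only if $I_m+FC$ is invertible and*

$$
\Omega(F):=(I_m+FC)^{-1}FX_1
$$

*is stabilizing. In that case $u=\Omega(F)z$ in closed loop.*

*Proof.* By the canonical form, a pencil is regular of index one exactly when its determinant has degree $\operatorname{rank}E$. The coefficient of $\lambda^r$ in $\det\big(Y^\top(\lambda E-A-BF)X\big)$ is $\pm\det(I_{n-r}+\bar B_2FX_2)=\pm\det(I_m+FC)$. When this is nonzero, $u=F(X_1z-Cu)$ is equivalent to $u=\Omega(F)z$. The closed loop is then equivalent to $\dot z=(J+\bar B_1\Omega(F))z$, so the two have the same finite eigenvalues. ∎

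Since $(I_m+FC)^{-1}F=F(I_n+CF)^{-1}$, this is the map $\Omega$ of [7]. As in [7, (10a)], a consistent initial state $x_0$ enters the costs through $z_0=Zx_0$, which ranges over $\mathbb R^r$. A deviation keeps $z_0$, and the algebraic variables follow from (2).

**Definition II.3.** Let $F\in\mathsf F_s$ and $\bar F=\Omega(F)$.

(a) $F$ is an *FBNE* if $\bar J_i(\bar F;z_0)\le\bar J_i(\Omega(F');z_0)$ for all $i$, all $z_0$, and all $F'\in\mathsf F_s$ that differ from $F$ only in the block $F_i$.

(b) $F$ is a *reduced FBNE* if $\bar J_i(\bar F;z_0)\le\bar J_i(H;z_0)$ for all $i$, all $z_0$, and all stabilizing $H$ that differ from $\bar F$ only in the block $\bar F_i=U_i^\top\bar F$.

Part (a) is [7, Definition II.3]. Part (b) says that $\bar F$ is an equilibrium of the ordinary game with state $z$.

### B. Problem formulation

Given $E,A,B$ and an observed $F\in\mathsf F_s$, we seek the sets $\Theta(F)$ and $\Theta_{\rm red}(F)$ of parameters $(\theta_1,\dots,\theta_N)$ for which $F$ is, respectively, an FBNE and a reduced FBNE. Assumption II.1 is in force throughout. The assumption in [7] that each player can stabilize the system alone is not needed.

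## III. Inverse LQDDG

We first characterize when a gain is optimal along a given set of input directions. Each solution set then follows from a choice of directions.

### A. FBNE – Necessary and sufficient conditions

Fix $F\in\mathsf F_s$ and put

$$
\bar F=\Omega(F),\qquad \bar A_{\rm cl}=J+\bar B_1\bar F,\qquad S=X_1-C\bar F.
$$

The matrix $\mathcal K=I_r\otimes\bar A_{\rm cl}^\top+\bar A_{\rm cl}^\top\otimes I_r$ is invertible, because each of its eigenvalues is a sum of two eigenvalues of the stable matrix $\bar A_{\rm cl}$. Hence

$$
\bar A_{\rm cl}^\top P_i+P_i\bar A_{\rm cl}+S^\top Q_iS+\bar F^\top R_i\bar F=0 \tag{3}
$$

has a unique solution $P_i$, which is symmetric by uniqueness. Define

$$
L_i=R_i\bar F-C^\top Q_iS+\bar B_1^\top P_i,\qquad W_i=R_i+C^\top Q_iC. \tag{4}
$$

Both matrices depend only on $\theta_i$, and they do so linearly.

**Lemma III.1.** *Let $T\in\mathbb R^{m\times p}$. The gain $\bar F$ minimizes $\bar J_i(\,\cdot\,;z_0)$ for every $z_0$, among the stabilizing gains $\bar F+TG$ with $G\in\mathbb R^{p\times r}$, if and only if*

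$$
T^\top L_i=0\quad\text{and}\quad T^\top W_iT\succeq0.
$$

*Proof.* Write $u=\bar Fz+w$, so that $x=Sz-Cw$ and $\dot z=\bar A_{\rm cl}z+\bar B_1w$. Expanding, and cancelling the terms quadratic in $z$ by (3), gives

$$
x^\top Q_ix+u^\top R_iu+\tfrac{d}{dt}\big(z^\top P_iz\big)=2w^\top L_iz+w^\top W_iw.
$$

Let $L=T^\top L_i$ and $W=T^\top W_iT$. Take $w=TGz$ with $\bar F+TG$ stabilizing, and integrate. The case $G=0$ gives $\bar J_i(\bar F;z_0)=z_0^\top P_iz_0$, and therefore

$$
\bar J_i(\bar F+TG;z_0)-\bar J_i(\bar F;z_0)=\int_0^\infty\big(2(Gz)^\top Lz+(Gz)^\top W(Gz)\big)\,dt. \tag{5}
$$

If $L=0$ and $W\succeq0$, the integrand is nonnegative, which proves sufficiency.

For necessity, note that $\bar F+TG$ is stabilizing for all small $G$. Let $\varepsilon>0$ be small.

- If $Lz_0\ne0$ for some $z_0$, take $G=-\varepsilon L$. The integrand is $-\varepsilon(Lz)^\top(2I_p-\varepsilon W)(Lz)$.
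- If $L=0$ and $v^\top Wv<0$ for some $v$, take any $z_0\neq0$ and $G=\varepsilon vz_0^\top$. The integrand is $\varepsilon^2(v^\top Wv)(z_0^\top z)^2$.

In both cases the integrand is continuous, nowhere positive, and negative at $t=0$. The deviation thus lowers the cost. ∎

### B. Solution to the inverse problem

Following [7], define

$$
\begin{aligned}
\mathcal M_Q^i&=-S^\top\otimes\bar B_{2i}^\top X_2^\top-(I_r\otimes\bar B_{1i}^\top)\mathcal K^{-1}(S^\top\otimes S^\top),\\
\mathcal M_R^{ii}&=\bar F_i^\top\otimes I_{m_i}-(I_r\otimes\bar B_{1i}^\top)\mathcal K^{-1}(\bar F_i^\top\otimes\bar F_i^\top),\\
\mathcal M_R^{ij}&=-(I_r\otimes\bar B_{1i}^\top)\mathcal K^{-1}(\bar F_j^\top\otimes\bar F_j^\top),\qquad j\ne i.
\end{aligned}
$$

These are the matrices of [7, Theorem III.3], where the products involving $S=X_1-X_2\bar B_2\bar F$ are multiplied out. With the effective own-control weight $\bar R_{ii}=R_{ii}+\bar B_{2i}^\top X_2^\top Q_iX_2\bar B_{2i}$, let

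$$
\begin{gathered}
\Gamma_i^1=\Big\{\theta_i\ \Big|\ \mathcal M_Q^i\operatorname{vec}Q_i+\sum_{j\in\mathsf N}\mathcal M_R^{ij}\operatorname{vec}R_{ij}=0\Big\},\\
\Gamma_i^2=\{\theta_i\mid\bar R_{ii}\succ0\},\qquad \bar\Gamma_i^2=\{\theta_i\mid\bar R_{ii}\succeq0\}.
\end{gathered}
$$

**Theorem III.2.** *For every $F\in\mathsf F_s$,*

$$
\Theta_{\rm red}(F)=\prod_{i\in\mathsf N}\big(\Gamma_i^1\cap\bar\Gamma_i^2\big). \tag{6}
$$

*In particular, among costs with $\bar R_{ii}\succ0$ for all $i$, those that make $F$ a reduced FBNE form the set of Kumar and Reddy,*

$$
\prod_{i\in\mathsf N}\big(\Gamma_i^1\cap\Gamma_i^2\big). \tag{7}
$$

*Proof.* Player $i$'s deviations in Definition II.3(b) are the stabilizing gains $\bar F+U_iG$. By Lemma III.1, $F$ is a reduced FBNE if and only if $U_i^\top W_iU_i\succeq0$ and $U_i^\top L_i=0$ for every $i$. Now $U_i^\top W_iU_i=\bar R_{ii}$, and

$$
U_i^\top L_i=R_{ii}\bar F_i-\bar B_{2i}^\top X_2^\top Q_iS+\bar B_{1i}^\top P_i.
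$$

Vectorize this and substitute, from (3),

$$
\operatorname{vec}P_i=-\mathcal K^{-1}\Big((S^\top\otimes S^\top)\operatorname{vec}Q_i+\sum_{j}(\bar F_j^\top\otimes\bar F_j^\top)\operatorname{vec}R_{ij}\Big).
$$

The result is $\operatorname{vec}(U_i^\top L_i)=\mathcal M_Q^i\operatorname{vec}Q_i+\sum_j\mathcal M_R^{ij}\operatorname{vec}R_{ij}$, which proves (6). Intersecting with $\prod_i\Gamma_i^2$ gives (7). ∎

For full-state equilibria, only the directions change. A deviation by player $i$ moves the algebraic variables, and the other players' feedbacks respond at once.

**Theorem III.3.** *Let $F\in\mathsf F_s$ and $T_i=(I_m+FC)^{-1}U_i$. Then*

$$
\Theta(F)=\prod_{i\in\mathsf N}\big\{\theta_i\ \big|\ T_i^\top L_i=0,\ \ T_i^\top W_iT_i\succeq0\big\}. \tag{8}
$$

*If $FC$ is block diagonal, then $\Theta(F)=\Theta_{\rm red}(F)$, so Theorem III.2 holds for FBNE as well.*

*Proof.* By Lemma III.1, formula (8) follows once we show that player $i$'s deviations in Definition II.3(a) produce exactly the stabilizing gains $\bar F+T_iG$.

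Let $F'=F+U_i\Delta\in\mathsf F_s$. The gain $H=\Omega(F')$ is stabilizing and satisfies $H=F'(X_1-CH)$. Thus

$$
(I_m+FC)H=FX_1+U_i\Delta(X_1-CH),
$$

so $H=\bar F+T_iG$ with $G=\Delta(X_1-CH)$.

Conversely, let $\bar F+T_iG$ be stabilizing, and put $F'=F+U_iGZ$. Then $F'C=FC$ and $F'X_1=FX_1+U_iG$. Hence $\Omega(F')=\bar F+T_iG$, and $F'\in\mathsf F_s$ by Lemma II.2.

Finally, if $FC$ is block diagonal, then $T_i=U_i(I_{m_i}+F_iCU_i)^{-1}$. So $T_i$ and $U_i$ give the same sets of deviations. ∎

Because $L_i$ and $W_i$ are linear in $\theta_i$, the sets (6)–(8) are products of convex cones. Block diagonality means that $F_jX_2\bar B_{2i}=0$ for $j\neq i$, that is, no player's input acts instantaneously on another's. This condition cannot be weakened.

**Corollary III.4.** *For $F\in\mathsf F_s$, we have $\Theta(F)=\Theta_{\rm red}(F)$ if and only if $FC$ is block diagonal. If $FC$ is not block diagonal and the set (7) is nonempty, then (7) contains costs for which $F$ is not an FBNE.*

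*Proof.* Sufficiency is part of Theorem III.3. Suppose that $FC$ is not block diagonal. Then neither is $(I_m+FC)^{-1}$, so $\Pi T_i\ne0$ for some $i$, where $\Pi=I_m-U_iU_i^\top$.

Start from any element of $\Theta_{\rm red}(F)$, for instance zero. Exchange input penalties for state penalties, as in [5, Proposition 3]:

$$
Q_i\mapsto Q_i+\lambda Z^\top\bar F^\top\Pi\bar FZ,\qquad R_i\mapsto R_i-\lambda\Pi.
$$

Since $ZS=I_r$ and $ZC=0$, the matrix $P_i$ is unchanged, while $L_i\mapsto L_i-\lambda\Pi\bar F$ and $W_i\mapsto W_i-\lambda\Pi$. As $U_i^\top\Pi=0$, membership in (6) and in (7) is preserved. But $T_i^\top W_iT_i$ decreases by $\lambda(\Pi T_i)^\top\Pi T_i$, so (8) fails for large $\lambda$. ∎

### C. Comparison with [7]

*1) Method.* The necessity of the coupled Riccati conditions is imported in [7], and is obtained by dynamic programming, under definiteness assumptions, in the related work [6]. Here it takes the two substitutions in (5). The proof uses no existence theory for optimal controls, differentiates no cost with respect to a gain, and inverts no weight. It also reproves those conditions for the reduced game, since (3) and $U_i^\top L_i=0$ are equations (12d) and (12b) of [7].

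*2) Cost parameters.* The theorem in [7] equates $\Theta(F)$ with (7). This can only be meant among costs with $\bar R_{ii}\succ0$, as assumed in [7, Theorem III.2], because zero costs make every admissible profile an equilibrium. Formulas (6) and (8) need no such restriction.

*3) Dependence on the observed feedback.* The set (7) depends on $F$ only through $\Omega(F)$, whereas $\Theta(F)$ also depends on $FC$. The profile $F^0=\Omega(F)Z$ satisfies $F^0C=0$ and $\Omega(F^0)=\Omega(F)$. Hence $\Theta_{\rm red}(F)=\Theta(F^0)$. So (7) is always correct for the realization of the observed behavior that feeds back only $z$, but it may fail for other realizations. The same caveat applies to the forward theorem as it is stated in [7, Theorem III.2]. We make no claim about the original formulations in [8], [9].

## IV. Numerical illustration

Take two players with scalar inputs, the state $x=(z,y)^\top$, and

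$$
\dot z=u_1+u_2,\qquad 0=y+u_1,\qquad J_i=\int_0^\infty(q_iz^2+u_i^2)\,dt.
$$

Let the observed profile be $u_1=-z$, $u_2=-y$, so that $F=-I_2$. With $X=Y=I_2$,

$$
C=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad \bar F=\begin{bmatrix}-1\\-1\end{bmatrix},\quad \bar A_{\rm cl}=-2,\quad T_1=\begin{bmatrix}1\\1\end{bmatrix},\quad T_2=U_2.
$$

All assumptions of [7] hold, and $\bar R_{ii}=1$. From (3) and (4), $P_i=(q_i+1)/4$, $L_i=P_i(1,1)^\top-U_i$, and $W_i=U_iU_i^\top$. Therefore

$$
U_i^\top L_i=\frac{q_i-3}{4},\qquad T_1^\top L_1=\frac{q_1-1}{2}.
$$

Within this family, (7) selects $(q_1,q_2)=(3,3)$, while (8) selects $(1,3)$. Both conclusions can be checked by hand.

*Costs in (7) that do not rationalize $F$.* If player 1 uses $u_1=-kz$ with $k>0$, then $u_2=-y=-kz$, and

$$
J_1=\frac{q_1+k^2}{4k}\,z_0^2.
$$

For $q_1=3$, moving from the observed $k=1$ to $k=2$ lowers the cost from $z_0^2$ to $\tfrac78z_0^2$.

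*Costs outside (7) that rationalize $F$.* For $q_1=1$, the same expression is minimized at $k=1$. If player 2 uses $u_2=-kz$ with $k>-1$, and $q_2=3$, then

$$
J_2=\Big(1+\frac{(k-1)^2}{2(1+k)}\Big)z_0^2,
$$

which is also minimized at $k=1$. Since $r=1$, every admissible deviation has one of these closed-loop forms, so $F$ is an FBNE. It remains one if costs are compared only at initial states consistent with both closed loops.

## V. Conclusions

For index-one descriptor games with stabilizing linear feedback, one cost identity determines the inverse solution set. Applied to the directions $U_i$, it proves the formula of Kumar and Reddy for the reduced game and extends it to singular weights. Applied to the directions $(I_m+FC)^{-1}U_i$, it gives the solution set for full-state equilibria. The two sets agree exactly when $FC$ is block diagonal. Systems of higher index, where the state can depend on derivatives of the inputs, are not covered.
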